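\documentclass[11pt]{article}
\usepackage{mathptmx}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Bb}{\mathbb{B}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Dord}{\Delta_{\mathrm{ord}}}
\newcommand{\Dst}{\Delta_{\mathrm{st}}}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}

\begin{document}

\title{Risk Forms with Many Independent Discrete Factors: Order of Disintegration, Static Representation, and Application to Two-Stage Systems}
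\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the nested risk of a cost depending on $n$ independent factors is insensitive to the order of disintegration. The factors take values in a fixed finite set, each of them changes the cost by at most one, and they are evaluated by a nondegenerate convex risk form, such as the Average Value at Risk. Errors are measured uniformly in the marginal distributions, the levels of risk aversion, and separable perturbations of the cost. We prove that all orders give the same risk up to $o(n)$ if and only if they all agree, up to $o(n)$, with a penalized worst-case expectation over product measures. The underlying estimate does not depend on $n$. For binary factors, nonlinear forms, and polynomial costs of bounded degree, both properties hold exactly when the maximal squared Frobenius norm of the Hessian of the cost is $o(n)$. For costs whose gradients have small Rademacher width, we approximate a two-stage problem with partial observation by a deterministic game.
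\end{abstract}

\section{Introduction}

The risk of a cost that depends on several random factors is usually evaluated by nesting: the factors are eliminated one after another by conditional risk measures. We refer to \cite{CDK,RS,Rus} for this construction and its role in dynamic programming. Dentcheva and Ruszczy\'nski \cite{DR} detached it from time. They consider \emph{risk forms} $\rho[Z,P]$, in which the probability measure is an argument, and they disintegrate such forms on product spaces, allowing any order of conditioning.

This freedom raises a question. The components of a network or the loans in a portfolio have no natural chronology, and $n$ factors give rise to $n!$ nested evaluations. There are still more if the choice of the next observation is a decision. One can speak of \emph{the} nested risk of such a system only if these numbers are close. For which costs is this the case?

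When exact consistency is required for all costs, the known results are rigidity theorems. Law invariance and time consistency lead to entropic risk measures \cite{KS}; see \cite{BDM,BPS} for recent developments. The interchange of two sublinear expectations is analyzed in \cite{Bartl,HuLi}. For individual costs, Ghirardato \cite{Ghi} proved a Fubini theorem for Choquet integrals under a comonotonicity condition. We study an individual cost with many factors, and we ask for agreement of the risk per factor. Throughout the paper the factors are independent and take values in a fixed finite set. The setting is described in Section \ref{s:models}.

There is one evident reason for the order to be irrelevant. A nested convex risk is the payoff of an adversary who distorts the distribution of each factor after seeing the preceding ones. If the adversary loses little by fixing all distortions in advance, then every order gives nearly the same \emph{static risk}, a penalized worst-case expectation over product measures.

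Our main result, Theorem \ref{t:main}, states that this is the only reason. Let $\Dord(Z)$ be the largest difference per factor between two orders, and let $\Dst(Z)$ be the largest difference per factor between a nested risk and the static risk. Both are maximized over the marginal distributions, the levels of risk aversion, and separable perturbations of $Z$. For a nondegenerate convex risk form and a cost that each factor changes by at most one, we prove that
\[
\Dord(Z)\le \Dst(Z)\le C\,\big[\log\big(e/\Dord(Z)\big)\big]^{-1/6},
\]
where $C$ depends neither on $Z$ nor on $n$. We are not aware of an earlier converse of this kind, even for the entropic form. The difficulty lies in the independence of $n$, which forces us to remove the adaptivity of a positive fraction of the factors at once. The tool for this is a decoupling inequality on sparse random sets, which we prove in Section \ref{s:decoupling}. The theorem follows in Section \ref{s:main}.

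The second contribution consists of explicit criteria (Section \ref{s:criteria}). For the entropic form, the static risk is the naive mean-field approximation of the free energy. It is known to be accurate when the set of gradients of the cost is small \cite{Augeri,Austin,CD,Eldan}, or when the interaction coefficients have a small Frobenius norm \cite{BM,JKM}. We extend the Rademacher width bound of Augeri \cite{Augeri} to all convex risk forms and to adaptive orders. For binary factors, nondegenerate nonlinear forms, and costs of bounded degree, we show that small width is also necessary, and we express it by the Hessian of the cost. In Section \ref{s:two-stage}, we apply the width bound to the two-stage problem with partial observation considered in \cite{DR}.

\section{Risk Models with Independent Factors}
\label{s:models}

Let $\Xc$ be a set with $k\ge 2$ elements, $k<\infty$. We write $\Bb(\Xc)$ for the space of real functions on $\Xc$, $\Pc(\Xc)$ for the set of probability measures, and $\Eb[V,P]$ for the integral of $V$ with respect to $P$. We set $[n]=\{1,\dots,n\}$.

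A \emph{convex risk form} is a functional $\rho:\Bb(\Xc)\times\Pc(\Xc)\to\Rb$ that is convex and nondecreasing in its first argument and satisfies $\rho[0,P]=0$ and $\rho[V+c,P]=\rho[V,P]+c$ for all $c\in\Rb$. We fix such a form and a nonempty set $\Mc\subset\Pc(\Xc)$ of admissible marginal distributions. The principal choices are a single measure and the entire set $\Pc(\Xc)$.

\begin{definition}
A \emph{tangent measure} is the gradient of $\rho[\,\cdot\,,P]$, for some $P\in\Mc$, at a point of differentiability. The form is \emph{nondegenerate} if a tangent measure $q$ with full support exists. In this case we fix $q$ and put $L=1/\min_{a\in\Xc} q(a)$.
\end{definition}

Tangent measures belong to $\Pc(\Xc)$, and thus $L\ge k$. Following \cite{DR}, we call $\rho$ \emph{consistent with the increasing convex order} if $\rho[V,P]\le\rho[V',P']$ whenever $\Eb[(V-c)_+,P]\le\Eb[(V'-c)_+,P']$ for all $c\in\Rb$. Such forms are law invariant. They include the Average Value at Risk, the mean--semideviation forms, the entropic forms, and the \emph{worst-case form} $\max\{V(a):P(a)>0\}$.

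\begin{lemma}
\label{l:nondegenerate}
Let $\Mc=\Pc(\Xc)$. A convex risk form consistent with the increasing convex order is either nondegenerate or equal to the worst-case form.
\end{lemma}
\begin{proof}
Let $\varphi_p(s)=\rho[s\1_A,P]$, where $P(A)=p$. If $\varphi_p(s)=s$ for all $s>0$ and $p\in(0,1)$, then monotonicity, translation equivariance, and law invariance show that $\rho$ is the worst-case form. Otherwise, $\varphi_p'(s)<1$ for some $p\in(0,1)$ and some point of differentiability $s>0$.

Fix $o\in\Xc$, put $A=\Xc\setminus\{o\}$, and choose $P$ with full support and $P(A)=p$. Every subgradient of $\rho[\,\cdot\,,P]$ at $s\1_A$ gives $o$ the mass $1-\varphi_p'(s)>0$. The subdifferential is upper semicontinuous. Hence, a point of differentiability $h$ near $s\1_A$ has a gradient $q$ with $q(o)>0$, and it satisfies $h(a)>h(o)$ for all $a\in A$. Let $\bar h$ be obtained from $h$ by averaging over $\{o,a\}$ with respect to $P$. Then
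\[
\Eb[\bar h-h,q]\le\rho[\bar h,P]-\rho[h,P]\le0.
\]
This means that $q(a)P(o)\ge q(o)P(a)>0$.
\end{proof}

A \emph{model} with $n$ factors is a collection of triples $(P_j,\gamma_j,h_j)\in\Mc\times(0,\infty)\times\Bb(\Xc)$, $j\in[n]$. It defines the one-step operators
\begin{equation}
\label{one-step}
\rho_j[V]=\frac{1}{\gamma_j}\Big(\rho[\gamma_jV+h_j,P_j]-\rho[h_j,P_j]\Big).
\end{equation}
Here, $P_j$ is the distribution of the $j$th factor, $\gamma_j$ is the level of risk aversion, and $h_j/\gamma_j$ is an additional cost that depends on this factor alone. If $\rho$ is positively homogeneous, the parameters $\gamma_j$ are redundant. Convex duality yields
\[
\rho_j[V]=\max_{Q\in\Pc(\Xc)}\big\{\Eb[V,Q]-\alpha_j(Q)\big\},\qquad
\alpha_j(Q)=\sup_{V\in\Bb(\Xc)}\big\{\Eb[V,Q]-\rho_j[V]\big\},
\]
and $\min\alpha_j=0$. On functions of several variables, $\rho_j$ acts on $x_j$. The \emph{nested risk} of a cost $Z:\Xc^n\to\Rb$, for a permutation $\pi$ of $[n]$, is
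\[
R_\pi[Z]=\rho_{\pi(1)}\big[\rho_{\pi(2)}\big[\cdots\rho_{\pi(n)}[Z]\cdots\big]\big].
\]
For $\gamma_j=1$ and $h_j=0$, this is the composite disintegration of \cite{DR} at the measure $P_1\otimes\dots\otimes P_n$, with $\rho$ used in every step. More generally, $\pi$ may be an \emph{inspection policy}, which selects the next factor as a function of the values already seen. Then $R_\pi[Z]$ is defined by backward recursion on the decision tree.

A \emph{strategy} assigns to the factor $j$ about to be inspected a measure $Q_j$, which may depend on the values already seen; the value $X_j$ is then drawn from $Q_j$. By backward induction,
\begin{equation}
\label{strategy}
R_\pi[Z]=\max_{\text{strategies}}\Eb\Big[Z(X)-\sum_{j=1}^n\alpha_j(Q_j)\Big].
\end{equation}
If all $Q_j$ are fixed in advance, we obtain the \emph{static risk}
\[
R_0[Z]=\max_{Q_1,\dots,Q_n}\Big\{\Eb[Z,Q_1\otimes\dots\otimes Q_n]-\sum_{j=1}^n\alpha_j(Q_j)\Big\}.
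\]
It involves no order, and $\min Z\le R_0[Z]\le R_\pi[Z]\le\max Z$.

\begin{definition}
The \emph{order gap} and the \emph{static gap} of a cost $Z$ are
\[
\Dord(Z)=\frac1n\sup\big(R_\pi[Z]-R_{\pi'}[Z]\big),\qquad
\Dst(Z)=\frac1n\sup\big(R_\pi[Z]-R_0[Z]\big),
\]
where the suprema are over all models and all permutations $\pi,\pi'$.
\end{definition}

A function has \emph{bounded differences} if changing one variable changes its value by at most one. For such costs, $0\le\Dord\le\Dst\le1$. The supremum over models is needed, because in a single model the orders may agree merely by symmetry.

\begin{example}
Let $\Xc=\{0,1\}$, $n=2m$, and $Z(x)=\sum_{i=1}^m\1\{x_{2i-1}=x_{2i}\}$. Take uniform marginals, $h_j=0$, and the Average Value at Risk at level $2/3$, whose dual set is given by $Q(1)\in[\frac14,\frac34]$. Then $R_\pi[Z]=\frac34m$ for every $\pi$, whereas $R_0[Z]=\frac58m$. If we add the separable cost $\sum_ix_{2i-1}$, the same difference $m/8$ appears between inspecting the odd factors first and inspecting the even factors first.
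\end{example}

An \emph{extended model} is obtained from a model by replacing some of the operators $\rho_j$ with operators $V\mapsto\Eb[V,Q_j]-c_j$, where $Q_j$ is a tangent measure and $c_j\in\Rb$.

\begin{lemma}
\label{l:extended}
Let $Z$ have bounded differences. The following statements hold in every extended model.
\begin{itemize}
\item[\textup{(i)}] All functions arising in the evaluation of $R_\pi[Z]$ have bounded differences.
\item[\textup{(ii)}] Exchanging $\rho_j$ and an expectation, or two expectations, at one index $j$ changes $R_\pi[Z]$ by at most one.
\item[\textup{(iii)}] The nested risks for two permutations differ by at most $n\Dord(Z)$.
\end{itemize}
\end{lemma}
\begin{proof}
All operators are monotonic and translation equivariant, and thus nonexpansive in the maximum norm. This gives (i). It also gives (ii), since the operators in question map $V$ into $[\min V,\max V]$. If $Q$ is the gradient of $\rho[\,\cdot\,,P]$ at $h$, then the operator \eqref{one-step} with parameters $(P,\gamma,h)$ converges pointwise to $\Eb[\,\cdot\,,Q]$ as $\gamma\downarrow0$. By nonexpansiveness, the compositions converge as well. The constants $c_j$ shift the values for all orders equally, and (iii) follows.
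\end{proof}

\section{Decoupling on a Sparse Random Set}
\label{s:decoupling}

In this section, an adversary controls a sparse random set $S$ of coordinates, and the other coordinates are filled with noise. The adversary knows the entire set $S$ in advance. We show that, nevertheless, a function with bounded differences can hardly detect whether the adversary reacts to past outcomes.

The noise has a distribution $q$ with $\min_aq(a)=1/L$, and $C$ denotes constants that depend only on $L$. We write $D(\cdot\|\cdot)$ for relative entropy, $I(\cdot\,;\cdot)$ for mutual information, and $\|\mu-\mu'\|=\max_A|\mu(A)-\mu'(A)|$. A \emph{$\tau$-random subset} $S$ contains each index independently with probability $\tau\in(0,1)$; its indicators are denoted by $S_j$. Subscripts such as $X_K$ and $X_{<j}$ indicate subvectors.

The first lemma adapts the converse argument of Gelfand and Pinsker \cite{GP} for channels whose state is known to the sender.

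\begin{lemma}
\label{l:capacity}
Let $S$ be a $\tau$-random subset of $[m]$, where $\log(1/\tau)\ge12\log L$. Let a finitely valued variable $W$ and variables $X_j\in\Xc$, $j\in S$, depend on $S$ in an arbitrary way. For $j\notin S$ put $X_j=z_j$, where $z\sim q^{\otimes m}$ is independent of all these variables. Then
\[
I(W;X)\le L\tau^{3/2}m+\kappa\,I(W;S),\qquad\text{where}\quad \kappa=\frac{8\log L}{\log(1/\tau)}.
\]
\end{lemma}
\begin{proof}
Let $T_j=(W,X_{<j},S_{>j})$ and $s=\Pb(j\in S\,|\,T_j)$. The conditional law of $X_j$ given $T_j$ has the form $(1-s)q+s\nu$ with $\nu\in\Pc(\Xc)$. Its entropy relative to $q$ is at most $s\log L$, by convexity, and at most $Ls^2$, by comparison with the $\chi^2$-divergence. We use the second bound if $s\le\tau^{3/4}$. Otherwise, we use the first one and note that the binary relative entropy of $s$ with respect to $\tau$ is at least $s\log(s/\tau)-s\ge\frac s8\log(1/\tau)$. Taking expectations, we obtain
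\begin{equation}
\label{single-letter}
\Eb\,D\big(\Law(X_j|T_j)\,\big\|\,q\big)\le L\tau^{3/2}+\kappa\,I(S_j;T_j).
\end{equation}
By the chain rule, the two sums
\[
\sum_jI(X_j;S_{>j}\,|\,W,X_{<j})\qquad\text{and}\qquad\sum_jI(S_j;X_{<j}\,|\,W,S_{>j})
\]
are both equal to $\varSigma=\sum_{i<j}I(X_i;S_j\,|\,W,X_{<i},S_{>j})$; this is the Csisz\'ar sum identity. Hence, the left-hand sides of \eqref{single-letter} add up to
\[
\Eb\,D\big(\Law(X|W)\,\big\|\,q^{\otimes m}\big)+\varSigma\ \ge\ I(W;X)+\varSigma.
\]
Since the indicators $S_j$ are independent, $\sum_jI(S_j;T_j)=I(W;S)+\varSigma$. The assertion follows, because $\kappa\le1$ and $\varSigma\ge0$.
\end{proof}

Consider now the following experiment. Let $B$ be an ordered set with $b$ elements, $S$ a $\tau$-random subset of $B$, and $W$ a finitely valued variable that may depend on $S$. We pass through $S$ in increasing order. At $j\in S$, a measure $Q_j$ is chosen as a function of $S$, $W$, and $(X_i)_{i\in S,\,i<j}$, and two fresh independent values $X_j$ and $Y_j$ are drawn from $Q_j$. For $j\notin S$, we put $X_j=Y_j=z_j$, where $z\sim q^{\otimes B}$ is independent of everything else. Given $(S,W,X_S)$, the coordinates of $Y$ are independent. Thus, $Y_S$ is a decoupled tangent sequence in the sense of \cite{PG}.

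\begin{proposition}
\label{p:decoupling}
Suppose $I(W;S)\le\varLambda\tau b$, where $\varLambda\ge1$. If $V(w,\cdot):\Xc^B\to\Rb$ has bounded differences for every $w$, then
\[
\big|\Eb V(W,X)-\Eb V(W,Y)\big|\le C\,\tau b\,\Big(\frac{\varLambda}{\log(1/\tau)}\Big)^{1/4}.
\]
\end{proposition}
\begin{proof}
Define $\beta>0$ by $\beta^2=\varLambda/\log(1/\tau)$. The left-hand side never exceeds $\Eb|S|=\tau b$. We may therefore assume that $\beta^2\le1/(12\log L)$, in which case Lemma \ref{l:capacity} applies.

Let $\sigma_j=(X_j,Y_j)$ for $j\in S$, and $\sigma_j=*$ otherwise. We shall condition on a small random part of $\sigma$, an idea that goes back to \cite{Montanari,RT}. Take $t_j$, $j\in B$, uniform on $[0,1]$, and $\theta$ uniform on $[0,\beta]$, independent of each other and of the experiment. Put
\[
J=\{j:t_j\le\beta\},\quad K=B\setminus J,\quad J_\theta=\{j:t_j<\theta\},\quad U=(W,\sigma_{J_\theta}).
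\]
Conditional laws and mutual informations are computed for fixed $(t,\theta)$, while $\Eb$ includes the average over $(t,\theta)$. For $j\in K$, the symbol $X_{<j}$ refers to the preceding coordinates in $K$.

\emph{Step 1: Given $U$, the vector $X_K$ carries little information about a further coordinate.} Since $S_J$ and $S_K$ are independent, and $\sigma_J$ has at most $k^{2|S\cap J|}$ values given $S_J$,
\[
I(W,\sigma_J;S_K)\le I(W;S)+2\tau|J|\log k\le C\varLambda\tau b.
\]
We apply Lemma \ref{l:capacity} on $K$, with $(W,\sigma_J)$ in place of $W$. As $\sqrt\tau\le1/\log(1/\tau)$, we obtain
\[
I(\sigma_J;X_K\,|\,W)\le I(W,\sigma_J;X_K)\le C\beta^2\tau b.
\]
The quantity
\[
\iota_j(t,\theta)=I\big(\sigma_j;X_{K\setminus\{j\}}\,\big|\,W,\sigma_{J_\theta\setminus\{j\}}\big)
\]
does not depend on $t_j$. The chain rule in the order of increasing $t_j$ gives $I(\sigma_J;X_K|W)=\sum_{j\in J}\iota_j(t,t_j)$. The expected value of this sum is $\beta\sum_{j\in B}\Eb\,\iota_j(t,\theta)$. For $j\in K$ we have $I(\sigma_j;X_{<j}|U)\le\iota_j(t,\theta)$, and therefore
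\begin{equation}
\label{info}
\Eb\sum_{j\in K}I(\sigma_j;X_{<j}\,|\,U)\le C\beta\tau b.
\end{equation}

\emph{Step 2: Given $U$, the vectors $X_K$ and $Y_K$ each have nearly independent coordinates.} Let $\mu$ and $\mu'$ be two distributions of $\sigma_j$ that give the masses $s$ and $s'$ to the complement of $\{*\}$. By the Cauchy--Schwarz inequality and the bound $\sum_a(\sqrt{\mu(a)}-\sqrt{\mu'(a)})^2\le D(\mu\|\mu')$,
\[
\|\mu-\mu'\|\le\sum_{a\ne*}|\mu(a)-\mu'(a)|\le\sqrt{2(s+s')\,D(\mu\|\mu')}.
\]
We use this with $\mu=\Law(\sigma_j|U,X_{<j})$ and $\mu'=\Law(\sigma_j|U)$. Both $s$ and $s'$ have mean $\tau$. Moreover, $X_j$ is a function of $\sigma_j$ and $z_j$, and $z_j$ is independent of $(\sigma_j,U,X_{<j})$. Hence, \eqref{info} and the Cauchy--Schwarz inequality yield
\begin{equation}
\label{near-product}
\Eb\sum_{j\in K}\big\|\Law(X_j|U,X_{<j})-\Law(X_j|U)\big\|\le C\tau b\sqrt\beta.
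\end{equation}
The same argument proves \eqref{near-product} with $Y$ in place of $X$.

\emph{Step 3: The conditional marginals of $X$ and $Y$ are close.} For suitable sets $A_j(U)\subset\Xc$,
\[
\Eb\sum_{j\in K}\big\|\Law(X_j|U)-\Law(Y_j|U)\big\|
=\Eb\sum_{j\in S\cap K}\big(\1_{A_j(U)}(X_j)-\1_{A_j(U)}(Y_j)\big).
\]
Condition on $(t,\theta,S,W)$. Then $U$ has at most $k^{2|S\cap J|}$ possible values. If any fixed value is substituted for $U$, the last sum becomes a martingale with at most $|S|$ increments, all in $[-1,1]$. By the Azuma--Hoeffding bound, the expected maximum of these martingales is at most $2\sqrt{|S|\,|S\cap J|\log k}$. Consequently,
\begin{equation}
\label{marginals}
\Eb\sum_{j\in K}\big\|\Law(X_j|U)-\Law(Y_j|U)\big\|\le2\tau b\sqrt{\beta\log k}.
\end{equation}

\emph{Step 4: Comparison of the expected values.} Let $\bar V(w,x_K)$ be the integral of $V(w,\cdot)$ over $x_J$ with respect to $q^{\otimes J}$. Replacing $X_J$ by $z_J$ shows that $|\Eb V(W,X)-\Eb\bar V(W,X_K)|\le\beta\tau b$, and the same holds for $Y$.

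For a function $f$ with bounded differences, a random vector $\xi$, and probability measures $\mu_j$, we have
\[
\big|\Eb f(\xi)-\Eb[f,\otimes_j\mu_j]\big|\le\sum_j\Eb\big\|\Law(\xi_j|\xi_{<j})-\mu_j\big\|.
\]
This inequality of Marton \cite{Marton} follows by replacing the coordinates of $\xi$ with independent ones, starting from the last. We apply it to $X_K$ and to $Y_K$, conditionally on $U$, with $f=\bar V(W,\cdot)$ and $\mu_j=\Law(X_j|U)$. By \eqref{near-product} and \eqref{marginals}, the total error is at most $C\tau b\sqrt\beta$, as claimed.
\end{proof}

\section{The Order of Disintegration and the Static Representation}
\label{s:main}

We can now prove the main result.

\begin{theorem}
\label{t:main}
Suppose the convex risk form $\rho$ on the finite set $\Xc$ is nondegenerate. Then a constant $C$ exists, depending only on $L$, such that for every $n$ and every cost $Z:\Xc^n\to\Rb$ with bounded differences,
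\begin{equation}
\label{main}
\Dord(Z)\le\Dst(Z)\le C\,\Big[\log\frac{e}{\Dord(Z)}\Big]^{-1/6}.
\end{equation}
The right-hand side is understood to be zero if $\Dord(Z)=0$.
\end{theorem}

The factor inspected first is always distorted nonadaptively. We could thus move the factors to the front one at a time and freeze their distortions, but this would incur the order gap $n$ times. Instead, we freeze sparse random blocks, which we hide among factors turned into noise. The distortions frozen earlier must not reveal which factors are noise. We therefore draw them from a Gibbs distribution, as in the exponential mechanism of differential privacy \cite{MT}.

\begin{proof}
The first inequality follows from $R_0\le R_{\pi'}$. Since $\Dst\le1$, it suffices to prove that $\Dst(Z)\le C[\log(1/\varepsilon)]^{-1/6}$ whenever $0<\varepsilon\le1/e$ and $\Dord(Z)\le\varepsilon$. We fix a model and a permutation $\pi$. The numbers $\eta\in(0,1]$ and $\nu\in(0,1)$ and the integer $M$ will be chosen at the end.

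\emph{Step 1: Finite sets of distortions.} Divide $[0,1]^{\Xc}$ into $\lceil2/\eta\rceil^k$ equal cubes, and select in each of them a point of differentiability of $\rho_j$. Let $\Ac_j$ be the set of gradients of $\rho_j$ at these points. Its elements are tangent measures. If $Q$ is the gradient at $V'$, then $\Eb[V,Q]-\alpha_j(Q)=\rho_j[V']+\Eb[V-V',Q]$. By nonexpansiveness and translation equivariance,
\begin{equation}
\label{net}
\rho_j[V]\le\max_{Q\in\Ac_j}\big\{\Eb[V,Q]-\alpha_j(Q)\big\}+\eta,\qquad\text{if}\quad\max V-\min V\le1.
\end{equation}
We write $\Ac_F=\prod_{j\in F}\Ac_j$.

\emph{Step 2: The interpolation.} Let $N$ and $F$ be disjoint subsets of $[n]$, and let $w=(Q_j)_{j\in F}\in\Ac_F$. Consider the extended model in which $\rho_j$ is replaced by $\Eb[\,\cdot\,,q]$ for $j\in N$, and by $\Eb[\,\cdot\,,Q_j]-\alpha_j(Q_j)$ for $j\in F$. Denote its nested risk by $r_\pi(N,w)$, and define
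\[
\varXi(N,F)=\eta\log\Big(\frac1{|\Ac_F|}\sum_{w\in\Ac_F}e^{r_\pi(N,w)/\eta}\Big).
\]
Let $G_{N,F}$ be the probability measure on $\Ac_F$ with weights proportional to $e^{r_\pi(N,w)/\eta}$. Lemma \ref{l:extended}(ii) gives
\begin{equation}
\label{ends}
\varXi(N,\emptyset)\ge R_\pi[Z]-|N|,\qquad\varXi(N,[n]\setminus N)\le R_0[Z]+|N|.
\end{equation}
For the second inequality, we replace $q$ at every $j\in N$ by a measure at which $\alpha_j$ vanishes.

Assign each index independently to a set $N$, with probability $\nu$, or to one of the blocks $S^1,\dots,S^M$, with probability $\delta=(1-\nu)/M$ each. We shall add the blocks to $F$ one by one. Fix $l\in[M]$ and put
\[
F=S^1\cup\dots\cup S^{l-1},\qquad S=S^l,\qquad B=N\cup S.
\]
In Steps 3 and 4, we condition on $F$ and $B$. Then $S$ is a $\tau$-random subset of $B$, with $\tau=\delta/(\nu+\delta)$, and $N=B\setminus S$.

\emph{Step 3: The frozen distortions reveal little about $S$.} Given $S$, draw $W$ from $G_{N,F}$. By Lemma \ref{l:extended}(ii), $|r_\pi(N,w)-r_\pi(B,w)|\le|S|$ for all $w$. Thus, $G_{N,F}\le e^{2|S|/\eta}G_{B,F}$. As $G_{B,F}$ does not depend on $S$,
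\begin{equation}
\label{privacy}
I(W;S)\le\Eb\,D(G_{N,F}\|G_{B,F})\le\frac2\eta\,\tau|B|.
\end{equation}

\emph{Step 4: Freezing one block.} The definition of $\varXi$ implies that
\[
\varXi(N,F\cup S)-\varXi(N,F)=\eta\log\sum_{w}G_{N,F}(w)\frac1{|\Ac_S|}\sum_{v\in\Ac_S}e^{[r_\pi(N,(w,v))-r_\pi(N,w)]/\eta}.
\]
We keep the largest term of the inner sum and apply Jensen's inequality to the outer sum. This yields
\begin{multline}
\label{increment}
\Eb\big[\varXi(N,F\cup S)-\varXi(N,F)\big]\\
\ge\Eb\Big[\max_{v\in\Ac_S}r_\pi(N,(W,v))-r_\pi(N,W)\Big]-\eta k\log\lceil2/\eta\rceil\;\Eb|S|.
\end{multline}
Let $\pi'$ list first $S$, then $N$, and then $[n]\setminus B$, each set in increasing order. By Lemma \ref{l:extended}(iii), replacing $\pi$ with $\pi'$ changes the right-hand side of \eqref{increment} by at most $2n\varepsilon$.

Let $V(W,x_B)$ be the function obtained from $Z$ after the factors outside $B$ have been eliminated according to $\pi'$. It has bounded differences. It is determined by $F$, $B$, and $W$, and depends on $S$ in no other way.

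We now run the experiment of Proposition \ref{p:decoupling}. At $j\in S$, consider the function of $x_j$ to which $\rho_j$ is applied in $r_{\pi'}(N,W)$, with the earlier values $X_i$ inserted. Choose $Q_j\in\Ac_j$ attaining the maximum in \eqref{net} for this function. Adding the inequalities \eqref{net}, we get
\[
r_{\pi'}(N,W)\le\Eb\Big[V(W,X)-\sum_{j\in S}\alpha_j(Q_j)\,\Big|\,S,W\Big]+\eta|S|.
\]
Given $(S,W,X_S)$, the vector $Y$ has the product law with the marginals $Q_j$ on $S$ and $q$ on $N$. Therefore,
\[
\Eb\Big[V(W,Y)-\sum_{j\in S}\alpha_j(Q_j)\,\Big|\,S,W,X_S\Big]\le\max_{v\in\Ac_S}r_{\pi'}(N,(W,v)).
\]
In view of \eqref{privacy}, Proposition \ref{p:decoupling} applies with $\varLambda=2/\eta$. Combining these estimates, we obtain
\[
\Eb\big[\varXi(N,F\cup S)-\varXi(N,F)\big]\ge-2n\varepsilon-\omega\,\Eb|S|,
\]
where
\[
\omega=\eta+\eta k\log\lceil2/\eta\rceil+C\big(\eta\log(1/\tau)\big)^{-1/4}.
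\]

\emph{Step 5: Summation.} We average over $F$ and $B$, add the inequalities for $l=1,\dots,M$, and use \eqref{ends}:
\[
\frac1n\big(R_\pi[Z]-R_0[Z]\big)\le2\nu+2M\varepsilon+\omega.
\]
Let $\ell=\log(1/\varepsilon)\ge1$, and choose $M=\lceil\varepsilon^{-1/2}\rceil$, $\nu=\varepsilon^{1/4}$, and $\eta=\ell^{-1/5}$. Then $\tau\le1/(M\nu)\le\varepsilon^{1/4}$. Since $k\le L$, the right-hand side is at most $C\ell^{-1/5}(1+\log\ell)$, and thus at most a constant multiple of $\ell^{-1/6}$. The model and $\pi$ were arbitrary, which proves \eqref{main}.
\end{proof}

\begin{corollary}
\label{c:equivalence}
Let $\rho$ be a convex risk form on the finite set $\Xc$, consistent with the increasing convex order, and let $\Mc=\Pc(\Xc)$. For every sequence of costs $Z_n:\Xc^n\to\Rb$ with bounded differences,
\[
\Dord(Z_n)\to0\quad\Longleftrightarrow\quad\Dst(Z_n)\to0.
\]
\end{corollary}
\begin{proof}
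By Lemma \ref{l:nondegenerate} and Theorem \ref{t:main}, only the worst-case form remains to be considered. Its operators \eqref{one-step} are penalized maxima. Every nested risk is then attained in \eqref{strategy} by fixed Dirac measures, and both gaps vanish.
\end{proof}

For the entropic form $\rho[V,P]=\log\Eb[e^V,P]$, the functions $h_j$ can be absorbed into the measures $P_j$, and $\exp R_\pi[Z]$ is the mixed Lebesgue norm (or quasi-norm) of $e^Z$ with the exponents $\gamma_j$. Corollary \ref{c:equivalence} then says that these norms may be permuted at the price of a factor $e^{o(n)}$ exactly when the naive mean-field approximation computes them to this accuracy. Both statements are uniform in the exponents and the marginals.

\section{Criteria in Terms of the Cost}
\label{s:criteria}

\subsection{The Width of the Set of Gradients}

Fix $o\in\Xc$. Let $\partial_j^aZ(x)$ be the value of $Z$ at $x$ with $x_j$ set to $a$, minus its value with $x_j$ set to $o$. The \emph{width} of a finite family $\Zc$ of costs is
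\[
\mathrm{w}(\Zc)=\frac1n\sum_{a\ne o}\Eb\,\psi_a(\epsilon),\qquad
\psi_a(v)=\max_{Z\in\Zc,\;x\in\Xc^n}\sum_{j=1}^nv_j\,\partial_j^aZ(x),
\]
where $\epsilon$ is a vector of independent symmetric signs. We write $\mathrm{w}(Z)$ for a single cost. From now on, $Q_J$ denotes the product measure $\otimes_{j\in J}Q_j$.

\begin{lemma}
\label{l:width}
Suppose the factors in $J\subset[n]$ are inspected according to any policy and generated by any strategy. Then, for either choice of the sign,
\[
\Eb\max_{Z\in\Zc,\;Q'}\pm\Big(\Eb[Z,\delta_{X_J}\otimes Q']-\Eb[Z,Q_J\otimes Q']\Big)\le n\,\mathrm{w}(\Zc),
\]
where $Q'$ ranges over the product measures on the remaining factors.
\end{lemma}
\begin{proof}
Put $\xi_j^a=\1\{X_j=a\}-Q_j(a)$ for $j\in J$, and $\xi^a_j=0$ otherwise. Differentiate the integral of $Z$ along the product measures with the marginals $Q_j+s(\delta_{X_j}-Q_j)$, $j\in J$, for $s\in[0,1]$. The derivative is an average, over $x$, of $\sum_{a\ne o}\sum_j\xi_j^a\partial_j^aZ(x)$. Hence, the maximum in the lemma does not exceed $\sum_{a\ne o}\psi_a(\pm\xi^a)$.

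At the time when $j$ is inspected, $\xi_j^a$ has conditional mean zero and values in $[-1,1]$. It is thus dominated by a symmetric sign in the convex order. At each time, replace the entries of $\xi^a$ in $J$ that are not yet inspected by independent signs, and average $\psi_a(\pm\,\cdot\,)$ over these signs. Since $\psi_a$ is convex, the resulting process is a supermartingale. Its initial value is at most $\Eb\psi_a(\epsilon)$, by Jensen's inequality.
\end{proof}

\begin{theorem}
\label{t:width}
For every convex risk form, model, inspection policy $\pi$, and cost $Z:\Xc^n\to\Rb$,
\[
0\le R_\pi[Z]-R_0[Z]\le n\,\mathrm{w}(Z).
\]
\end{theorem}
\begin{proof}
Take an optimal strategy in \eqref{strategy}. For each of its realizations,
\[
\Eb[Z,Q_{[n]}]-\sum_j\alpha_j(Q_j)\le R_0[Z].
\]
Thus, $R_\pi[Z]-R_0[Z]$ is at most the mean of $Z(X)-\Eb[Z,Q_{[n]}]$, and Lemma \ref{l:width} applies with $J=[n]$.
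\end{proof}

For the entropic form with a common level of risk aversion on the discrete cube, this is, up to a constant, the bound of \cite{Augeri}.

\subsection{Costs of Bounded Degree}

Let $\Xc=\{0,1\}$ and $o=0$. We identify a cost with its multilinear extension to $\Rb^n$, and a measure on $\Xc$ with its mass at $1$. Then $\partial_j^1Z$ is the partial derivative $\partial_jZ$. Define
\[
\mathrm{H}(Z)=\frac1n\max_{x\in\{0,1\}^n}\sum_{i,j}\big(\partial_i\partial_jZ(x)\big)^2 .
\]

We need three facts about polynomials. First, if $g$ is multilinear and the variables $y_i$ are independent, with means $m_i$ and variances $v_i$, then Taylor's formula at $m$ gives
\begin{equation}
\label{variance}
\Var g(y)=\sum_{T\ne\emptyset}\big(\partial_Tg(m)\big)^2\prod_{i\in T}v_i\ \le\ \sum_iv_i\,\Eb\big(\partial_ig(y)\big)^2,
\end{equation}
where $\partial_T=\prod_{i\in T}\partial_i$.

Second, if $\varPhi$ is a vector-valued polynomial of degree at most $d$ and $E\subset[0,1]$ is a closed interval of length $|E|>0$, then
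\begin{equation}
\label{extrapolation}
\max_{[0,1]^n}\|\varPhi\|_2\le\big(4/|E|\big)^d\max_{E^n}\|\varPhi\|_2 .
\end{equation}
This is Chebyshev's bound on the growth of a polynomial, applied on the lines through the center of $E^n$.

Third, suppose $g$ has degree at most $d$ and $|g|\le1$ on $\{0,1\}^n$. For all $z\in\{0,1\}^n$ and all disjoint sets $S^1,\dots,S^M$,
\begin{equation}
\label{blocks}
\sum_{l=1}^M\max\big\{|g(x)-g(z)|:\ x\in\{0,1\}^n,\ x=z\text{ outside }S^l\big\}\le4d^2 .
\end{equation}
The argument is that of \cite{NS}. Take a maximizer for each block, and consider the blocks for which $g(x)-g(z)$ has a given sign. Switch each of them from $z$ to its maximizer, independently with probability $s$. The expected value of $g$ is a polynomial in $s$ of degree at most $d$, bounded by one on $[0,1]$. Its derivative at zero is the sum of the corresponding differences, and Markov's inequality for polynomials bounds its absolute value by $2d^2$.

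\begin{theorem}
\label{t:degree}
Let $\Xc=\{0,1\}$. Suppose the convex risk form $\rho$ is nondegenerate, and $\rho[\,\cdot\,,P]$ is nonlinear for some $P\in\Mc$. Then for every $d\ge2$, constants $c,C>0$ exist, depending only on $\rho$, $\Mc$, and $d$, such that all costs $Z$ of degree at most $d$ with bounded differences satisfy
\[
c\,\mathrm{H}(Z)^2\le\Dord(Z)\le\Dst(Z)\le\mathrm{w}(Z)\le C\,\mathrm{H}(Z)^{1/(3d)}.
\]
\end{theorem}
\begin{proof}
Only the outer inequalities require proof. Write $\mathrm{H}=\mathrm{H}(Z)$. If $\mathrm{H}=0$, the cost is affine and all terms vanish. We assume that $\mathrm{H}>0$.

\emph{The upper bound.} Since $\mathrm{w}(Z)\le1$, we may assume that $\mathrm{H}\le1$. Apply \eqref{variance} to $g=\partial_jZ$ and to Bernoulli variables with means $m\in[\frac14,\frac34]^n$. Summation over $j$ gives
\[
\sum_j\sum_{T\ne\emptyset}\big(\partial_T\partial_jZ(m)\big)^2\le Cn\mathrm{H}.
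\]
By \eqref{extrapolation}, this holds on the entire cube $[0,1]^n$, with a larger constant.

We compress the gradients by sampling, as in \cite{KT}. Let $\beta=\mathrm{H}^{1/d}/3$. For $x\in\{0,1\}^n$ and a $\beta$-random set $J$, put $y_i=x_i\1_J(i)/\beta$. Then $\Eb\nabla Z(y)=\nabla Z(x)$, and \eqref{variance} yields
\[
\Eb\|\nabla Z(y)-\nabla Z(x)\|_2^2\le C\beta^{1-d}n\mathrm{H}=3^dC\beta n.
\]
Hence, some realization $y$ has at most $3\beta n$ nonzero entries and satisfies $\|\nabla Z(y)-\nabla Z(x)\|_2^2\le C'\beta n$. Over all $x$, there are at most $\exp\big(3\beta n\log\frac{e}{3\beta}\big)$ such vectors $y$. Projecting $\nabla Z(y)$ onto $[-1,1]^n$ does not increase the error. The bound for the maximum of finitely many Rademacher sums now gives
\[
\mathrm{w}(Z)\le\sqrt{6\beta\log\tfrac{e}{3\beta}}+\sqrt{C'\beta}\le C\,\mathrm{H}^{1/(3d)}.
\]

\emph{The lower bound.} We first find a product of tangent measures under which the gradient fluctuates. In addition to $q\in(0,1)$, nonlinearity provides a tangent measure $q'\ne q$. Let $E$ be the interval between $q$ and $(q+q')/2$. By \eqref{extrapolation}, some $y\in E^n$ satisfies $\sum_{i,j}(\partial_i\partial_jZ(y))^2\ge cn\mathrm{H}$.

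Choose $m_i\in\{q,q'\}$ independently, with means $y_i$, so that $\Pb(m_i=q)\ge\frac12$. Given $m$, let $z$ have independent Bernoulli coordinates with means $m_i$, and put $G_j=\partial_jZ(z)\in[-1,1]$. The first-order terms of \eqref{variance} give
\[
\Var(G_j\,|\,m)\ge q(1-q)\sum_i\1\{m_i=q\}\big(\partial_i\partial_jZ(m)\big)^2.
\]
The derivative $\partial_i\partial_jZ(m)$ does not depend on $m_i$, and its mean is $\partial_i\partial_jZ(y)$. By Jensen's inequality, we can fix $m\in\{q,q'\}^n$ with $\sum_j\Var G_j\ge cn\mathrm{H}$.

Next, we convert these variances into risk. The function $\varphi(s)=\rho[s\1_{\{1\}},P]$ is convex, $1$-Lipschitz, and nonlinear. Its second derivative $\mu$ gives a positive mass $\mu_0$ to some interval $[r_0,r_0+1]$. We have
\[
\Eb\varphi(s+G_j)-\varphi(s+\Eb G_j)=\int\Big(\Eb(s+G_j-r)_+-(s+\Eb G_j-r)_+\Big)\,\mu(dr).
\]
The integrand is nonnegative, vanishes for $|s-r|>1$, and has the integral $\frac12\Var G_j$ with respect to $s$. Averaging over $s\in[r_0-1,r_0+2]$, we find $s_j$ such that
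\[
g_j:=\Eb\varphi(s_j+G_j)-\varphi(s_j+\Eb G_j)\ge\tfrac16\mu_0\Var G_j .
\]
The average $\bar g=\frac1n\sum_jg_j$ satisfies $c\mathrm{H}\le\bar g\le1$.

Finally, we compare two orders. For $S\subset[n]$, consider the extended model with the parameters $(P,1,s_j\1_{\{1\}})$ for $j\in S$, and the operators $\Eb[\,\cdot\,,m_j]$ for $j\notin S$. If $x=z$ outside $S$, then
\begin{equation}
\label{linearization}
\Big|Z(x)-Z(z)-\sum_{j\in S}(x_j-z_j)G_j\Big|\le e_S(z):=\sum_{j\in S}\ \max_{x'=z\text{ outside }S}\big|\partial_jZ(x')-\partial_jZ(z)\big|.
\end{equation}
The operators with $j\in S$ map a linear function $\sum_{j\in S}a_jx_j$ to $\sum_{j\in S}[\varphi(s_j+a_j)-\varphi(s_j)]$. If $S$ is inspected last, we apply them to the linearization in \eqref{linearization} and then average over $z$. If $S$ is inspected first, we average before applying them. Subtracting the results and using Lemma \ref{l:extended}(iii), we obtain
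\[
n\Dord(Z)\ge\sum_{j\in S}g_j-2\,\Eb\,e_S(z).
\]
Assign the indices independently and uniformly to $M$ blocks, and let $S$ be the first block. The $j$th maximum in $e_S(z)$ depends only on $S\setminus\{j\}$. By \eqref{blocks}, its mean is at most $4d^2/M$. Therefore, $\Dord(Z)\ge\bar g/M-8d^2/M^2$. The choice $M=\lceil16d^2/\bar g\rceil$ gives $\Dord(Z)\ge\bar g^2/(34d^2)$.
\end{proof}

Let $\Mc=\Pc(\Xc)$. Among the convex forms on $\{0,1\}$ that are consistent with the increasing convex order, Theorem \ref{t:degree} excludes only the expectation and the worst case. For all the others, the sequences of costs of bounded degree and bounded differences with vanishing order gap are the same. By Theorem \ref{t:width}, adaptive inspection has no effect of order $n$ on such costs either.

\begin{example}
Let $Z(x)=\frac1r\sum x_ix_j$, where the sum runs over the edges of an $r$-regular graph. This cost penalizes joint failures of neighboring components. We have $\mathrm{H}(Z)=1/r$. Under the assumptions of Theorem \ref{t:degree}, the order gap tends to zero along a sequence of such graphs if and only if $r\to\infty$.

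The bound on the degree of the polynomial cannot be omitted. For the parity function $Z(x)=\sum_jx_j\bmod2$, both gaps are at most $1/n$, while $\mathrm{w}(Z)\ge1-2/n$ and $\mathrm{H}(Z)=4(n-1)$. In particular, the width cannot replace the static gap in Theorem \ref{t:main}.
\end{example}

\section{Two-Stage Systems with Partial Observation}
\label{s:two-stage}

Suppose the factors in a set $J$ are observed, a control $u$ is then selected from a finite set $\Uc$, and the cost is $Z_u(x)$. The factors in $J^c=[n]\setminus J$ remain hidden. Let $\rho_J$ and $\rho_{J^c}$ be the compositions of the corresponding operators \eqref{one-step}, in arbitrary orders. They play the roles of the marginal and conditional risk forms of \cite{DR}, and the optimal risk is
\[
v=\rho_J[V],\qquad V(x_J)=\min_{u\in\Uc}\rho_{J^c}\big[Z_u(x_J,\cdot)\big].
\]
We compare it with the value of a deterministic game with three moves:
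\[
v_0=\max_{(Q_j)_{j\in J}}\ \min_{u\in\Uc}\ \max_{(Q_j)_{j\in J^c}}\Big\{\Eb[Z_u,Q_{[n]}]-\sum_{j=1}^n\alpha_j(Q_j)\Big\}.
\]

\begin{theorem}
Let $\Zc=\{Z_u:u\in\Uc\}$. For every convex risk form, every model, and every $J\subset[n]$,
\[
v_0-n\,\mathrm{w}(\Zc)\le v\le v_0+2n\,\mathrm{w}(\Zc).
\]
\end{theorem}
\begin{proof}
Define
\[
\varGamma(Q_J)=\min_{u\in\Uc}\max_{(Q_j)_{j\in J^c}}\Big\{\Eb[Z_u,Q_J\otimes Q_{J^c}]-\sum_{j\in J^c}\alpha_j(Q_j)\Big\}.
\]
The proof of Theorem \ref{t:width}, applied to the factors in $J^c$ with $x_J$ fixed, shows that
\[
0\le V(x_J)-\varGamma(\delta_{x_J})\le n\,\mathrm{w}(\Zc).
\]
For every strategy on $J$, Lemma \ref{l:width} gives $|\Eb\varGamma(\delta_{X_J})-\Eb\varGamma(Q_J)|\le n\,\mathrm{w}(\Zc)$. We substitute both estimates into the representation \eqref{strategy} of $\rho_J[V]$. An optimal strategy yields the upper bound. The constant strategy attaining the outer maximum in $v_0$ yields the lower bound.
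\end{proof}

Thus, when the width is small, the observation is worth about as much as the knowledge of the distorted distributions of the observed factors. The order in which these factors are read has little effect.

\section{Conclusions}

A nested risk evaluation is free of chronology only when it is essentially static. We have proved this for nondegenerate convex risk forms, independent factors with finitely many values, and costs with bounded differences, with both properties understood uniformly over the models. The estimate does not deteriorate as the number of factors grows. For binary factors, nonlinear forms, and costs of bounded degree, the Hessian of the cost decides whether the order matters, independently of the particular form.

Several questions remain open. We do not know whether the logarithmic modulus in Theorem \ref{t:main} can be replaced by a power, as it can under the assumptions of Theorem \ref{t:degree}. The finiteness of $\Xc$ is used both in the decoupling inequality and in the Gibbs selection of distortions, so an extension to general Polish spaces needs a further idea. We also do not know whether, for costs of unbounded degree, a small order gap controls adaptive inspection policies. Finally, for dependent factors the appropriate static representation has yet to be identified.

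\end{document}
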